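# On the Limits of CNF Conversion for Disjoint SAT Enumeration

Claude

*Autonomous unpublished manuscript*

## Abstract

An AllSAT solver describes the models of a formula by a set of partial truth assignments, which many applications need to be pairwise disjoint. Masina, Spallitta and Sebastiani showed that the CNF conversion applied upfront strongly affects the size of this set, and they gave a conversion that preserves every satisfying partial assignment. This raises the question of whether some conversion, paired with some solver, always returns a set of nearly minimum size.

We prove that for disjoint enumeration the answer is negative, unless EXP = NEXP. Consider formulas over $n$ atoms, represented as DAGs. For every $\varepsilon>0$ there is $c>0$ such that, given a threshold $s\ge 2^{n^{1-\varepsilon}}$, it is NEXP-hard to distinguish formulas that can be enumerated with $s$ disjoint partial assignments from formulas that need at least $s^{n^c}$. Hence, if EXP ≠ NEXP, no deterministic exponential-time combination of a conversion and a disjoint enumerator guarantees an output size that is (i) polynomial in the optimum and the formula size, or (ii) within a factor $2^{n^{1-\varepsilon}}$ of the optimum. For non-disjoint enumeration, the classical greedy algorithm achieves a factor $n+1$ in exponential time.

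## 1. Introduction

SAT and SMT enumerators (AllSAT, AllSMT) are judged largely by the number of partial assignments that they return. This number matters most in *disjoint* enumeration, where every model is covered exactly once. In weighted model integration, for instance, each assignment gives rise to one integral.

Masina, Spallitta and Sebastiani [18] showed that the conversions of Tseitin [25] and of Plaisted and Greenbaum [21] can force a solver to produce needlessly long assignments. They proved that this obstacle disappears if the latter conversion is applied to the Negation Normal Form (NNF) of the formula. An optimal enumeration is then *available* to the solver. As they point out, the solver is not guaranteed to find the short assignments, and they suggest dedicated heuristics. We ask whether a better conversion, or a better heuristic, can turn availability into a guarantee.

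**Contributions.** We show that in the disjoint case no conversion or heuristic can do so, unless EXP = NEXP. It is NEXP-hard to approximate even the *logarithm* of the optimal number of assignments within a factor $n^c$, for some constant $c>0$ (Theorem 1). Under this assumption, every deterministic exponential-time enumerator returns, on infinitely many formulas, superpolynomially more assignments than the encoding of [18] admits (Corollary 1). The result is a worst-case statement about formulas represented as DAGs, as in [18]. It holds even if the enumerator may shrink assignments by full entailment checks.

The proof starts from a gadget in which choosing *which assignment gets the extra literals needed for disjointness* amounts to solving a SAT instance. The gap of this gadget is only a small constant. The main step is to prove its lower bound in a form that multiplies when the gadget is composed with itself.

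**Previous works.** The closest published results that we know of are the following.

- Bernasconi et al. [8] proved that exact minimization of disjoint covers is NP-complete for truth tables with don't-care points that may be covered repeatedly.
- For non-disjoint covers of truth tables, the greedy ratio $O(n)$ is nearly optimal under standard assumptions [1, 10, 15].

Neither excludes an output of size polynomial in the optimum.

**Organization.** §2 gives the background, and §3 states the main theorem and its consequences. §4 builds the gadget, and §5 amplifies its gap and proves the theorem. §6 discusses related work and §7 concludes. Two routine proofs are in Appendix A.

## 2. Background

### 2.1 Formulas and partial assignments

**Notation.** We write $[q]=\{1,\dots,q\}$, identify truth values with bits, and take logarithms in base 2. Formulas are DAGs, and $|\varphi|$ is the size of $\varphi$. Total assignments are denoted by $\eta$ and partial ones by $\mu$. The length $|\mu|$ is the number of atoms that $\mu$ assigns.

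**Satisfaction and entailment.** We say that $\mu$ *satisfies* $\varphi$, written $\mu\models_p\varphi$, if substituting $\mu$ into $\varphi$ and propagating the constants yields $\top$. We say that $\mu$ *entails* $\varphi$ if all its total extensions are models. Satisfaction implies entailment, but not conversely [22].

**Covers and partitions.** A *cover* of $\varphi$ is a set of partial assignments that entail $\varphi$, such that every model extends one of them. A set of assignments is *disjoint* if any two of its members give opposite values to some atom. As in [18], a $\mathcal{TA}(\varphi)$ is a cover whose members satisfy $\varphi$. We write $\mathrm{opt}(\varphi)$ for the minimum size of a disjoint $\mathcal{TA}(\varphi)$.

A *partition* is a disjoint set $\Pi$ such that every total assignment $\eta$ extends one of its members, denoted by $\Pi(\eta)$. If some atoms are fixed to constants, the members consistent with them restrict to a partition over the remaining atoms.

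### 2.2 CNF conversion and enumeration

A CNF conversion maps $\varphi(\mathbf A)$ to a CNF formula $\psi(\mathbf A\cup\mathbf B)$ with $\varphi\equiv\exists\mathbf B.\psi$. A projected enumerator then lists partial assignments over $\mathbf A$.

**Fact 1** ([18, Theorem 1]). *Let $\psi=\mathsf{CNF_{PG}}(\mathsf{NNF}(\varphi))$ be the Plaisted and Greenbaum conversion of the NNF of $\varphi$. If $\mu\models_p\varphi$, then $\mu\cup\eta^{\mathbf B}\models_p\psi$ for some total assignment $\eta^{\mathbf B}$ to $\mathbf B$.*

Thus this encoding always admits a disjoint enumeration of size $\mathrm{opt}(\varphi)$.

A *pipeline* is any deterministic algorithm that, given $\varphi$, outputs a disjoint cover of $\varphi$ in time $2^{\mathrm{poly}(|\varphi|)}$. This includes every polynomial-time conversion followed by a deterministic disjoint enumerator that runs in time exponential in $|\psi|$. The enumerator may use blocking clauses [17], chronological backtracking [23], entailment checks [11], and any branching heuristic.

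### 2.3 Probabilistically checkable proofs

EXP and NEXP are deterministic and nondeterministic time $2^{\mathrm{poly}}$. The only external result used in the reduction is the scaled-up PCP theorem.

**Fact 2** ([3, 4, 5]; see [2, Chapter 11]). *Every language in NEXP has a randomized polynomial-time verifier that non-adaptively reads a constant number of bits of an exponentially long proof. On a positive instance, some proof is always accepted. On a negative instance, every proof is rejected with probability at least $1/2$.*

We fix an NEXP-complete language and use Fact 2 in the following form, proved in §A.1.

**Lemma 1.** *There are constants $q\ge2$ and $\gamma>0$ such that every instance determines a CNF formula $\Theta$, with variables $x_{k,i}$ for $k\in[q]$, $i\in[2^m]$, and clauses*
$$\bigvee_{k\in[q]}\big(x_{k,i_k(j)}=\beta_k(j)\big)\qquad\text{for } j\in[2^m].$$
*Here $m$ is polynomial in the length of the instance, and can be taken larger than this length and than any given constant. The indices $i_k(j)$ and the bits $\beta_k(j)$ are computable in polynomial time. If the instance is positive, $\Theta$ is satisfiable. If it is negative, every assignment falsifies at least a fraction $\gamma$ of the clauses.*

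## 3. The impact of disjointness on enumeration

Without disjointness, exponential time suffices to get close to the optimum. One lists all the partial assignments that satisfy $\varphi$ and runs the greedy set-cover algorithm [14]. The result is within a factor $1+n\ln2$ of the smallest $\mathcal{TA}(\varphi)$. Disjointness adds a different kind of choice.

**Example 1.** The formula $(A_1\wedge A_2)\vee(A_3\wedge A_4)$ is covered by $\{A_1,A_2\}$ and $\{A_3,A_4\}$, which overlap. One disjoint cover is
$$\{A_1,A_2\},\qquad\{A_3,A_4,\neg A_1\},\qquad\{A_3,A_4,A_1,\neg A_2\}.$$
In the last two assignments, the literals on $A_1,A_2$ are needed only for disjointness. We could instead have kept $\{A_3,A_4\}$ and split $\{A_1,A_2\}$. When many assignments overlap, these choices interact. ⋄

**Theorem 1.** *For every $\varepsilon>0$ there is $c>0$ such that the following problem is NEXP-hard under polynomial-time many-one reductions. Given a formula $\varphi$ over $n$ atoms, represented as a DAG, and an integer $s\ge\max(|\varphi|,2^{n^{1-\varepsilon}})$ written in binary, distinguish the two cases:*

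*(a) $\mathrm{opt}(\varphi)\le s$;*

*(b) every disjoint cover of $\varphi$ has at least $s^{n^c}$ members.*

*This holds even if, in both cases, $\varphi$ is in NNF and has a non-disjoint $\mathcal{TA}(\varphi)$ of size at most $s$.*

Notice that (a) refers to satisfaction and (b) to entailment, so that the theorem holds under either notion. We prove it in §4 and §5.

**Corollary 1.** *Assume EXP ≠ NEXP. There is a constant $c'>0$ such that, for every pipeline:*

*(i) on infinitely many formulas, the output has more than $(|\varphi|\cdot\mathrm{opt}(\varphi))^{n^{c'}}$ members;*

*(ii) for every $\varepsilon>0$, on infinitely many formulas, the output has more than $2^{n^{1-\varepsilon}}\cdot\mathrm{opt}(\varphi)$ members.*

*Proof.* For (i), take $c$ from Theorem 1 with $\varepsilon=1/2$, and let $c'=c/2$. Suppose that a pipeline exceeds the bound only finitely often. Apart from these exceptions, in case (a) it outputs at most $s^{2n^{c/2}}$ assignments, which is less than $s^{n^c}$ for large $n$. In case (b) it outputs at least $s^{n^c}$. The exceptions and the formulas with boundedly many atoms can be solved by exhaustive search. Counting the output thus solves an NEXP-hard problem in exponential time.

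For (ii), apply Theorem 1 with the given $\varepsilon$ and argue in the same way, using $2^{n^{1-\varepsilon}}s\le s^2$. ∎

**Remark 1.** Listing all the total models is within a factor $2^n$ of the optimum, so the exponent in (ii) is nearly tight. Propositional formulas are also SMT formulas, so the corollary applies to every deterministic disjoint AllSMT procedure that handles them in exponential time. The optimum of the hard formulas is itself large. This cannot be avoided entirely, since an optimal enumeration of polynomial size can be found by exhaustive search in exponential time.

## 4. Encoding satisfiability into disjointness

Fix $\Theta$ as in Lemma 1. We first describe an abstract version of the choice in Example 1, and then turn it into a Boolean function.

### 4.1 A separation game

**Coordinates.** We use a set $T$ of constantly many coordinates.

- The *light* coordinates are $M_0,M_2,M_3$ and the *signs* $S_{k,\beta}$, for $k\in[q]$ and $\beta\in\{0,1\}$.
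- The *heavy* coordinates are $I_1,\dots,I_q$, $O_0$, $O_1$ and the five *tags* $t_{\rm var},t_{\rm cl},t_1,t_2,t_3$.

**Points.** A *point* is one of the following vectors in $\{0,\dots,2^m\}^T$. Entries that are not listed are zero.

| Point | Its tag | Other nonzero entries |
|---|---|---|
| variable $x_{k,i}$ | $t_{\rm var}=k$ | $I_k=i$; $S_{k',\beta}=1$ for all $k'\ne k$ and both $\beta$; $M_0=1$; $O_0=1$ |
| clause $j$ | $t_{\rm cl}=j$ | $I_k=i_k(j)$ and $S_{k,\beta_k(j)}=1$ for all $k$; $M_0=1$; $O_0=1$ |
| hub $H_1$ | $t_1=1$ | all signs equal to $1$; $O_1=1$ |
| hub $H_2$ | $t_2=1$ | $M_2=1$; $O_0=2$ |
| hub $H_3$ | $t_3=1$ | $M_3=1$; $O_1=2$ |

The *scope* $V(p)$ of a point $p$ is its set of nonzero coordinates. Variables and clauses are called *ordinary* points.

We join each clause by an *edge* to each of its $q$ variables. For every ordinary $p$, we also add the four edges of the cycle $p,H_1,H_2,H_3$. The two endpoints of an edge agree on their common scope, and the tag of each lies outside the scope of the other.

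**Strategies.** A *strategy* gives each point $p$ a bit $\mathrm{act}(p)$, which says whether $p$ is *active*, and a set of coordinates outside $V(p)$, which $p$ *reads*. Reading a light coordinate costs 1, and reading a heavy one costs 3. Let $\mathrm{cost}(p)$ be the total paid by $p$.

A coordinate read by one endpoint of an edge *serves* that edge if it lies in the scope of the other endpoint. The strategy is *admissible* if every edge with an active endpoint is served.

A *random ordinary point* is obtained by choosing a uniform clause, and then choosing uniformly among that clause and its $q$ variables. The distribution $\nu$ returns a random ordinary point, $H_1$, $H_2$ or $H_3$, each with probability $1/4$. Let $\delta=\gamma/(4(q+1))$.

**Lemma 2.**

*(a) If the instance is positive, we can choose a light coordinate $\rho(p)\notin V(p)$ for each point $p$, so that any two distinct points $p,p'$ differ on a coordinate in $(V(p)\cup\{\rho(p)\})\cap(V(p')\cup\{\rho(p')\})$.*

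*(b) If the instance is negative, every admissible strategy satisfies*
$$\mathbb E_\nu[\mathrm{cost}]\ \ge\ (1+\delta)\,\mathbb E_\nu[\mathrm{act}].$$

*Proof.* (a) Points that are not joined by an edge already differ on their common scope:

- two variables differ on $t_{\rm var}$ or on $I_k$;
- two clauses differ on $t_{\rm cl}$;
- a clause and a variable $x_{k,i}$ not occurring in it differ on $I_k$;
- an ordinary point and $H_2$ differ on $O_0$;
- $H_1$ and $H_3$ differ on $O_1$.

Fix a model of $\Theta$. If it gives $x_{k,i}$ the value $\beta$, let $\rho(x_{k,i})=S_{k,\beta}$. For clause $j$, choose $k$ such that its $k$-th literal is true, and let $\rho(j)=S_{k,1-\beta_k(j)}$. Let $\rho(H_1)=M_2$, $\rho(H_2)=M_3$ and $\rho(H_3)=M_0$.

It suffices to show that on each edge, $\rho$ of one endpoint lies in the scope of the other. On the cycles this is immediate. For clause $j$ with its chosen $k$, the coordinate $\rho(j)$ is in the scope of all its variables except the $k$-th. The $k$-th variable has $\rho=S_{k,\beta_k(j)}$, which is in the scope of the clause.

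(b) For an ordinary point $p$, let $\Delta(p)$ be the sum of $\mathrm{cost}-\mathrm{act}$ over the four points of its cycle. For a random ordinary $p$ we have $\mathbb E_\nu[\mathrm{cost}-\mathrm{act}]=\mathbb E[\Delta(p)]/4$.

Opposite points of the cycle have no light coordinate in their common scope. Hence reading a light coordinate serves at most one edge of the cycle. Reading a heavy one serves at most two, and costs three. Therefore, on the cycle,
$$\text{total cost}\ \ge\ \#\{\text{edges with an active endpoint}\}\ \ge\ \#\{\text{active points}\}.$$
The first inequality is strict if a heavy coordinate is read or some edge is served twice. The second is strict if some, but not all, of the four points are active. Also, every sign read by $p$ serves the edge $pH_1$. Thus $\Delta(p)$ is a nonnegative integer, and:

> $(*)$ If some point of the cycle is active and $\Delta(p)=0$, then all four points are active, and $p$ reads no heavy coordinate and at most one sign.

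Suppose first that no hub is active. By $(*)$ we have $\Delta(p)\ge\mathrm{act}(p)$, so $\mathbb E_\nu[\mathrm{cost}-\mathrm{act}]\ge\mathbb E_\nu[\mathrm{act}]$, which suffices.

Suppose now that some hub is active. Give $x_{k,i}$ the value $\beta$ if $S_{k,\beta}$ is the only sign that it reads, and an arbitrary value otherwise. We claim that clause $j$ is satisfied whenever $\Delta$ vanishes on it and on all its variables.

By $(*)$ the clause is active, and there is $k$ such that it reads no sign $S_{k',\beta}$ with $k'\neq k$. Let $x$ be its $k$-th variable. The set $V(x)\setminus V(j)$ contains only a tag and signs with $k'\ne k$, so the edge between $j$ and $x$ must be served by a coordinate that $x$ reads. The only light coordinate in $V(j)\setminus V(x)$ is $S_{k,\beta_k(j)}$. By $(*)$, $x$ reads this sign and no other. Hence $x$ has the value $\beta_k(j)$, which proves the claim.

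At least a fraction $\gamma$ of the clauses is falsified, so $\mathbb E[\Delta(p)]\ge\gamma/(q+1)$. Thus $\mathbb E_\nu[\mathrm{cost}-\mathrm{act}]\ge\delta\ge\delta\,\mathbb E_\nu[\mathrm{act}]$. ∎

The hubs make (b) hold even when only a few points are active. This is what will allow composition.

### 4.2 From the game to a Boolean function

For each $d\ge1$ we define a function $g_d$ with $d$ output bits. Its input consists of $r$ *registers*, where $r$ is a constant that does not depend on $d$ or $m$. Each register has $m+1+d$ atoms, divided into a *name* of $m+1$ bits and a *payload* of $d$ bits. A register is *zero* if all its bits are 0. A partial assignment *touches* a register if it assigns at least one of its atoms.

**Groups.** Fix an integer constant $N>|T|/\delta$. Each coordinate $t\in T$ owns a *group* of registers:

- a light coordinate owns $N$ registers;
- a heavy coordinate other than a tag owns $6N$ registers;
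- each tag owns at least $6N$ registers, and these five sizes are chosen so that every scope owns the same total number $v$ of registers.

Let $D$ be the total number of registers in these groups. We add four *control groups* of $D$ registers each, so that $r=5D$. We set
$$w=4D+v+N,\qquad a=4D+v-|T|+(1+\delta)N.$$
By the choice of $N$, we have $a>w$.

**The function.** Let $z_t$ be the bitwise XOR of the registers in the group of $t$, and let $z=(z_t)_{t\in T}$. Let $y_1,\dots,y_4$ be the XORs of the control groups. Define $u\in\{0,1\}^3$ by $u_l=1$ iff $y_l\ne0$.

We view a point $p$ as the value of $z$ with names $p_t$ and zero payloads. Let $P$ be the set of points. Let $U\supseteq P$ be the set of values of $z$ that agree with some point $p$ on $V(p)$. Define
$$Q=\big(U\times\{000,111\}\big)\ \cup\ \big((U\setminus P)\times\{100,110\}\big),$$
$$g_d=\begin{cases}\text{the payload of }y_4&\text{if }(z,u)\in Q,\\ \text{the XOR of the payloads of }y_1,y_2,y_3\text{ and all }z_t&\text{otherwise.}\end{cases}$$

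The patterns $000,100,110,111$ form a path, along which an assignment can leave one control group unassigned. This saving pays for assigning all of $z$. It is not available when $z\in P$.

**Certificates.** A *certificate* of $g_d$ is a partial assignment of one of the following kinds.

- **(C1)** It assigns the groups of $V(p)$, for some point $p$, and all the control groups, so that $z$ agrees with $p$ on $V(p)$ and $u\in\{000,111\}$.
- **(C2)** It assigns all the groups except that of $y_l$, for some $l\le3$, so that $(z,u)\in Q$ for both values of $u_l$.
- **(C3)** It assigns all the groups except that of $y_4$, so that $(z,u)\notin Q$.

The function $g_d$ is constant on each certificate, and each certificate assigns at most $4D+v\le w$ registers. Every input extends a certificate: inside $Q$ use (C1), or (C2) with $l=2$, and outside $Q$ use (C3).

**Lemma 3.** *If the instance is positive, the inputs of $g_d$ have a partition in which every member extends a certificate and assigns at most $w$ whole registers and nothing else.*

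*Proof.* Take $\rho$ from Lemma 2(a). Let $Z_p$ be the set of values of $z$ that agree with $p$ on $V(p)\cup\{\rho(p)\}$. These sets are pairwise disjoint, and their union $Z$ satisfies $P\subseteq Z\subseteq U$. Every input therefore lies in exactly one of the following classes.

| Class | Groups assigned | Registers |
|---|---|---|
| $z\in Z_p$ and $u\in\{000,111\}$, one class for each $p$ | $V(p)$, $\rho(p)$, all controls | $w$ |
| $z\in Z\setminus P$ and $u\in\{100,110\}$ | all but that of $y_2$ | $4D$ |
| $z\in U\setminus Z$ and $u\in\{000,100\}$ | all but that of $y_1$ | $4D$ |
| $z\in U\setminus Z$ and $u\in\{110,111\}$ | all but that of $y_3$ | $4D$ |
| $(z,u)\notin Q$ | all but that of $y_4$ | $4D$ |

Membership in a class depends only on the listed groups. We split each class into the assignments to those groups. The assignments of the first row extend certificates (C1), and the others are certificates (C2) or (C3). ∎

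For the lower bound we need one more notion. Let $G$ be a function with $d$ output bits. A *port* of $G$ is a pair $(\eta,E)$, where $\eta$ is an input and $E$ is a list of $d$ distinct atoms that are 0 in $\eta$, such that
$$G(\eta[E\leftarrow\sigma])=\sigma\qquad\text{for every }\sigma\in\{0,1\}^d .$$
That is, whatever is written on $E$ appears at the output. In particular, $G(\eta)=0$.

**Lemma 4.** *Suppose that the instance is negative. There is a random pair $(\eta,i^*)$, where $i^*$ is a zero register of the input $\eta$, such that $\eta$ and the payload atoms of $i^*$ form a port of $g_d$, and every partition $\Pi$ satisfies*
$$\mathbb E\big[\#\{\text{zero registers of }\eta\text{ touched by }\Pi(\eta)\}\big]\ \ge\ a\cdot\Pr[\Pi(\eta)\text{ touches }i^*].$$

We stress that $g_d$ need not be constant on the members of $\Pi$.

*Proof.* **The distribution.** For each coordinate, independently, choose a uniform register of its group, called its *holder*. For each heavy coordinate, also choose uniformly a different register of its group, called its *probe*. We call these choices the *layout*.

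For a point $p$, let $\eta_p$ be the input in which the holder of each $t\in V(p)$ has name $p_t$ and zero payload, and all other registers are zero. Draw $p\sim\nu$ independently of the layout, and let $\eta=\eta_p$.

Let $Y$ be the set of zero registers of $\eta$ that belong to the groups of $V(p)$ or to the control groups. Then $|Y|\ge e$, where $e=4D+v-|T|$. With probability $e/a$, let $i^*$ be uniform in $Y$. With the remaining probability $(1+\delta)N/a$, let $i^*$ be the probe of the tag of $p$, which also lies in $Y$.

**The port property.** At $\eta$ we have $z=p$, $u=000$ and $y_4=0$, so the output is 0. Now write a payload $\sigma\ne0$ into a register of $Y$.

- If the register is in the group of $y_4$, then $(z,u)$ stays in $Q$.
- If it is in another control group, then $u$ becomes $100$, $010$ or $001$ while $z\in P$. So $(z,u)\notin Q$.
- If it is in the group of $t\in V(p)$, then $z$ leaves $U$. Indeed, agreement with a point $p'$ on $V(p')$ would require $V(p')\subseteq V(p)\setminus\{t\}$, whereas all scopes own $v$ registers. So $(z,u)\notin Q$.

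In each case the output is $\sigma$.

**The strategy.** Fix the layout. Declare a point $p$ active if $\Pi(\eta_p)$ touches the probe of its tag. Let $p$ read $t\notin V(p)$ if $\Pi(\eta_p)$ touches the holder of $t$ or, for heavy $t$, its probe.

This strategy is admissible. Consider an edge $pp'$ with $p$ active. If $\Pi(\eta_p)=\Pi(\eta_{p'})$, then $p'$ reads the tag of $p$, which serves the edge. Otherwise the two members give opposite values to some atom, on which $\eta_p$ and $\eta_{p'}$ must differ. Since $p$ and $p'$ agree on their common scope, this atom lies in the holder of a coordinate that belongs to exactly one of the two scopes. The other point reads this coordinate, which serves the edge.

Applying Lemma 2(b) and averaging over the layout, we obtain
$$\mathbb E[\mathrm{cost}(p)]\ge(1+\delta)\,\mathbb E[\mathrm{act}(p)].\tag{1}$$

**Counting registers.** Let $K_{\rm in}$ be the number of registers of $Y$ touched by $\Pi(\eta)$. Let $K_{\rm out}$ be the number of touched registers in the groups of coordinates outside $V(p)$. These count disjoint sets of zero registers.

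Condition on $p$ and on the holders of $V(p)$. This fixes $\Pi(\eta)$, while the holder and the probe of any $t\notin V(p)$ are each still uniform in their group. Suppose that $k_t$ registers of this group are touched. The expected contribution of $t$ to $\mathrm{cost}(p)$ is at most $k_t/N$ if $t$ is light, and at most $3\cdot2k_t/(6N)=k_t/N$ if $t$ is heavy. Hence $\mathbb E[K_{\rm out}]\ge N\,\mathbb E[\mathrm{cost}(p)]$. By the definition of $i^*$ and by (1),
$$a\Pr[\Pi(\eta)\text{ touches }i^*]\ \le\ \mathbb E[K_{\rm in}]+(1+\delta)N\,\mathbb E[\mathrm{act}(p)]\ \le\ \mathbb E[K_{\rm in}+K_{\rm out}].\qquad∎$$

## 5. Amplifying the gap via composition

### 5.1 The length of the assignments

Let $G_{0,d}$ be the identity on $d$ bits. For $h\ge1$, let
$$G_{h,d}=g_d\big(G_{h-1,d+m+1},\dots,G_{h-1,d+m+1}\big),$$
where the $r$ copies, called *children*, have disjoint sets of atoms, and the $i$-th child supplies register $i$. Then $G_{h,d}$ has $(d+h(m+1))\,r^h$ atoms.

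The certificates of $G_{0,d}$ are its total assignments. A certificate of $G_{h,d}$ is obtained from a certificate of $g_d$ by replacing each assigned register with a certificate of the corresponding child that has the same value. By induction, $G_{h,d}$ is constant on each certificate, every input extends one, and each has length at most $(d+h(m+1))\,w^h$.

**Lemma 5.** *If the instance is positive, the inputs of $G_{h,d}$ have a partition whose members extend certificates and have length at most $(d+h(m+1))\,w^h$.*

*Proof.* For $h=0$, take the total assignments. For $h\ge1$, take each member of the partition of Lemma 3. Replace each register that it assigns, in all possible ways, by a member of the child's partition on which the child has the required value.

An input determines one member of the outer partition, and one member for each child whose register is assigned. It therefore extends exactly one of the resulting assignments. Each of these extends a certificate, and its length is at most $w$ times the bound for a child. ∎

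**Lemma 6.** *If the instance is negative, there is a random port $(\eta,E)$ of $G_{h,d}$ such that every partition $\Pi$ satisfies*
$$\mathbb E\big[|\Pi(\eta)|\big]\ \ge\ a^h\cdot\Pr[\Pi(\eta)\text{ assigns an atom of }E].$$

*Proof.* We use induction on $h$, for all $d$ at once. For $h=0$, let $\eta=0$ and let $E$ list all the atoms.

For $h\ge1$, draw independently a pair $(\zeta,i^*)$ from Lemma 4, and a port $(\eta_i,E_i)$ of each child $i$ from the induction hypothesis. Let $\zeta_i$ be register $i$ of $\zeta$. Define
$$\eta=\big(\eta_1[E_1\leftarrow\zeta_1],\dots,\eta_r[E_r\leftarrow\zeta_r]\big),$$
and let $E$ be the payload part of $E_{i^*}$. On input $\eta$, child $i$ outputs $\zeta_i$. Writing $\sigma$ on $E$ amounts to writing $\sigma$ into the payload of the zero register $i^*$. Hence $(\eta,E)$ is a port.

Let $\mathcal T_i$ be the event that $\Pi(\eta)$ assigns an atom of $E_i$. Let $\lambda_i$ be the number of atoms of child $i$ that $\Pi(\eta)$ assigns.

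First, condition on a value of $\zeta$ with $\zeta_i=0$, and on the ports of all the children other than $i$. This fixes the atoms outside child $i$, so $\Pi$ restricts to a partition over the atoms of this child. Its input is $\eta_i$ itself, and $(\eta_i,E_i)$ still has its original distribution. Applying the induction hypothesis and averaging, we get
$$\mathbb E[\lambda_i]\ \ge\ a^{h-1}\Pr[\zeta_i=0\text{ and }\mathcal T_i].\tag{2}$$

Second, condition instead on the ports of all the children. Fix the atoms outside $E_1,\dots,E_r$ as in $\eta_1,\dots,\eta_r$, and identify $E_i$ with register $i$. Then $\Pi$ restricts to a partition $\Pi'$ of the inputs of $g_d$, and $\Pi'(\zeta)$ touches register $i$ exactly when $\mathcal T_i$ holds. The pair $(\zeta,i^*)$ still has its original distribution. Applying Lemma 4 and averaging, we get
$$\sum_i\Pr[\zeta_i=0\text{ and }\mathcal T_i]\ \ge\ a\Pr[\mathcal T_{i^*}].\tag{3}$$

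By (2) and (3), $\mathbb E[|\Pi(\eta)|]=\sum_i\mathbb E[\lambda_i]\ge a^h\Pr[\mathcal T_{i^*}]$. The claim follows because $E\subseteq E_{i^*}$. ∎

Since satisfaction by a partial assignment depends on the syntax of a formula, we also need a suitable representation of $G_{h,1}$. The following lemma is proved in §A.2.

**Lemma 7.** *In time polynomial in $m$ and $r^h$, one can build an NNF formula $\Phi$ whose models are the inputs with $G_{h,1}=0$, and which is satisfied by every certificate with value $0$.*

### 5.2 The number of assignments

Let $\Phi$ be an NNF formula over $n_0$ atoms. We define $\Phi^{\oplus b}$ by giving each atom a block of $b$ fresh atoms, and replacing its two literals by NNF formulas for the odd and the even parity of that block.

**Lemma 8.** *Let $\eta$ be a random model of $\Phi$ such that $\mathbb E[|\Pi(\eta)|]\ge A$ for every disjoint cover $\Pi$ of $\Phi$. Then every disjoint cover of $\Phi^{\oplus b}$ has at least $2^{bA-n_0}$ members.*

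*Proof.* Let $\Pi$ be a disjoint cover of $\Phi^{\oplus b}$. Independently of $\eta$, choose a uniform *free* position in each block, and uniform values for all the other positions. Let $\eta'$ be the completion whose block parities are $\eta$.

Once the free positions and the other values are fixed, $\Pi$ restricts to a disjoint cover of $\Phi$, up to renaming and negating atoms. Hence $\Pi(\eta')$ assigns at least $A$ free positions in expectation.

Given $\eta$, the assignment $\eta'$ is uniform among those with block parities $\eta$, whatever the free positions are. So the free positions are independent of $\eta'$, and $\mathbb E[|\Pi(\eta')|]\ge bA$.

Each value of $\eta'$ has probability at most $2^{-(b-1)n_0}$, so $\Pr[\Pi(\eta')=\mu]\le2^{n_0-|\mu|}$ for every $\mu\in\Pi$. The entropy of $\Pi(\eta')$ is therefore at least $bA-n_0$, and it is at most $\log|\Pi|$. ∎

*Proof of Theorem 1.* Choose a constant $K$ with $(a/w)^K\ge8$, and let $\tau=\lceil1/\varepsilon\rceil$. Set
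$$h=\lceil K\log m\rceil,\qquad L=1+h(m+1),\qquad n_0=Lr^h,\qquad W=Lw^h,\qquad b=n_0^{\tau}.$$
Then $m\le n_0\le m^{K'}$ for a constant $K'$. The reduction takes $\Phi$ from Lemma 7 and outputs
$$\varphi=\Phi^{\oplus b},\qquad s=2^{3bW}.$$
It runs in polynomial time, and $\varphi$ is an NNF formula over $n=n_0^{\tau+1}$ atoms. We have $\log s\ge b\ge n^{1-\varepsilon}$, and $s\ge|\varphi|$ for large $m$.

*Upper bounds.* Let $\mu\models_p\Phi$ have length at most $W$. Replace $\mu$ by all the assignments to the corresponding blocks that have the prescribed parities. There are at most $2^{bW}$ of them, and each satisfies $\varphi$. Thus a $\mathcal{TA}(\Phi)$ with members of length at most $W$ yields a $\mathcal{TA}(\varphi)$ of size at most $3^{n_0}2^{bW}\le s$, and disjointness is preserved.

By Lemma 7, the certificates with value 0 always form such a $\mathcal{TA}(\Phi)$. This proves the last sentence of the theorem. If the instance is positive, the members with value 0 of the partition of Lemma 5 form a disjoint one. This gives case (a).

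*Lower bound.* Let the instance be negative, and take $(\eta,E)$ from Lemma 6 with $d=1$. Then $\eta$ is a model of $\Phi$, and flipping the single atom of $E$ falsifies $\Phi$. In any disjoint cover of $\Phi$, the member extended by $\eta$ must therefore assign that atom.

Complete such a cover to a partition $\Pi$ by adding the non-models as total assignments. Lemma 6 gives $\mathbb E[|\Pi(\eta)|]\ge a^h$. By Lemma 8, every disjoint cover $\mathcal C$ of $\varphi$ satisfies
$$\frac{\log|\mathcal C|}{\log s}\ \ge\ \frac{ba^h-n_0}{3bW}\ \ge\ \frac{(a/w)^h}{6L}\ \ge\ \frac{m^3}{6L}\ \ge\ m$$
for large $m$, since $L=O(m\log m)$. Finally, $m\ge n^c$ for $c=1/(K'(\tau+1))$. This gives case (b). ∎

## 6. Related work

**AllSAT and CNF encodings.** The question studied here arises from [18]. Disjoint enumerators are described in [17, 23], and the difference between satisfaction and entailment is analyzed in [22] and exploited in [11]. These works reduce the number of assignments in practice. Corollary 1 is consistent with their results, since it concerns worst-case guarantees only.

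**Two-level minimization.** A cover is a DNF formula, and a disjoint cover is a disjoint sum of products [8]. Approximate DNF minimization has been studied for truth tables [1, 10, 15] and for DNF inputs [26]. The truth table of a formula can be computed in exponential time. Hence, if EXP ≠ NEXP, the bounds of Corollary 1 also apply to every deterministic polynomial-time algorithm that computes a disjoint sum of products from a truth table.

**Unambiguous certificates.** The least possible maximum length in a disjoint cover is known as unambiguous certificate complexity. It has been separated from other query measures in [6, 13, 16, 20], in several cases by composing a small gadget with itself. Lemma 5 is the usual upper bound for such compositions. In those separations the unambiguous complexity is the smaller of the two measures. Here we need a lower bound on it, for functions that do have short overlapping certificates.

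**Origin of the techniques.** Weighting sensitive positions, as in Lemma 6, follows the composition arguments for fractional block sensitivity [12, 24]. The additional ingredient is Lemma 2(b), which allows the weight of a tag to exceed the cost of assigning it. The choice of who pays for an edge resembles the orientation gadgets for graph balancing [9]. The set $\{000,111\}$ is the gadget that Nisan and Szegedy [19] used to separate sensitivity from degree. Parity substitution is a standard way to pass from width to size in proof complexity [7].

## 7. Conclusions and future work

The conversion of [18] always admits an optimal disjoint enumeration. We have shown that, unless EXP = NEXP, no deterministic exponential-time procedure always comes within a polynomial of that optimum, whichever conversion it uses. The difficulty is due to disjointness, since the hard formulas always have non-disjoint enumerations within the threshold.

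Our constant $c$ is small, and we have not tried to optimize it. We leave open whether the gap can be widened to $2^{\varepsilon n}$ against $2^{(1-\varepsilon)n}$, and whether Theorem 1 holds for formulas that are natively in CNF, without projection.

## Appendix A. Proofs

### A.1 Proof of Lemma 1

Take the verifier of Fact 2, and assume that it reads exactly $q\ge2$ positions. The variable $x_{k,i}$ stands for position $i$ in the $k$-th of $q$ copies of the proof. For a random string with queries $i_1,\dots,i_q$, write:

- for each rejected pattern of answers, a clause that forbids it on $x_{1,i_1},\dots,x_{q,i_q}$;
- for each $k$ and each non-constant pattern in $\{0,1\}^q$, a clause that forbids it on $x_{1,i_k},\dots,x_{q,i_k}$.

This gives at least one and at most $4^q$ clauses. Repeat some of them to get exactly $4^q$. Unused random bits and unused variables then give the index sets $[2^m]$, for any sufficiently large polynomial $m$.

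If some proof is always accepted, its $q$ copies satisfy $\Theta$. Conversely, if an assignment satisfies all the clauses of a random string, then the verifier accepts the first copy on that string. On a negative instance, at least half of the strings therefore have a falsified clause, and we can take $\gamma=1/(2\cdot4^q)$. ∎

### A.2 Proof of Lemma 7

For each copy of a function $G_{h',d}$ in the composition, each output bit $l$ and each $\beta\in\{0,1\}$, we build an NNF node $\Phi_{l,\beta}$. It expresses that bit $l$ equals $\beta$, and it is satisfied by every certificate on which this holds. For $h'=0$ it is a literal.

Let $h'\ge1$, and let $J$ be one of the constantly many sets of registers of $g_d$. Given the contents of $J$, we can decide in polynomial time whether they form a certificate on which bit $l$ equals $\beta$. Indeed, the tags and the coordinates $I_k$ identify at most five candidate points, and Lemma 1 lets us compute each of them. This test has a polynomial-size NNF DAG $\Psi_{J,l,\beta}$ over the atoms of $J$ only, which can be built in polynomial time.

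Let $\Phi_{l,\beta}$ be $\bigvee_J\Psi_{J,l,\beta}$, with each literal replaced by the corresponding node of the corresponding child. This node is correct on total assignments, because every input of $g_d$ extends a certificate.

Now consider a certificate of $G_{h',d}$ on which bit $l$ equals $\beta$, and let $J$ be the set of registers assigned by its outer certificate. By induction, every literal on $J$ that is true under the outer certificate has been replaced by a node that evaluates to $\top$. Since $\Psi_{J,l,\beta}$ is built from literals by $\wedge$ and $\vee$, it evaluates to $\top$ as well.

The nodes of each child are shared, and there are $O(r^h)$ copies, each of polynomial size. The formula $\Phi$ is the node $\Phi_{1,0}$ of $G_{h,1}$. ∎
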